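# Nonparametric Estimation of a Diffused Factorizable Density and Its Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\beta$-Hölder density in $D$ variables that factorizes into $d$-variate components can be estimated at the $d$-dimensional rate. A diffusion model, however, learns noisy versions of the density, and noise destroys the factorization. We ask how accurately the noisy density and its score can be estimated at each noise level $\sigma$. Up to logarithms, the $d$-dimensional rate $\sigma^{-d}/n$ holds at all noise levels if and only if $\beta\ge(d-1)/4$. Below this threshold, the effective dimension grows with the noise. It can reach $D$, in which case the factorization does not improve the rate at all. We determine the minimax rate for all pairwise models, and for general $d$ whenever $\beta\ge d/8$ or $D\le 3d/2$. In the remaining cases, our upper and lower bounds differ by the rounding of one parameter. As an application, we obtain the minimax Wasserstein exponent of pairwise models for every $\beta$ and $D$.

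**Keywords:** diffusion model, factorizable density, Markov random field, minimax rate, score estimation, U-statistic

## 1 Introduction

Let $\mathbf X^1,\dots,\mathbf X^n$ be independent observations from an unknown density $p_0$ in $D$ variables. A diffusion model corrupts them with Gaussian noise and estimates the score $\nabla\log p_t$ of the corrupted density $p_t$ at each time $t$. Without structural assumptions, the normalized squared error at noise level $\sigma$ is of order $\sigma^{-D}/n$, up to logarithms (Wibisono et al., 2024; Zhang et al., 2024; Dou et al., 2024).

Kwon et al. (2026) studied densities of the form
$$p_0(\mathbf x)=\prod_{|I|\le d}g_I(\mathbf x_I),$$
which include Bayesian networks and Markov random fields. For $\beta$-Hölder factors, they showed that a diffusion model estimates $p_0$ at the rate $n^{-\beta/(2\beta+d)}$ in total variation. They pointed out that $p_t$ does not factorize for $t>0$, and handled this as a problem in network approximation.

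We ask whether the loss of factorization also has a statistical cost. **Is $d$ still the effective dimension when the target is $p_t$?** One might expect so, because $p_t$ is a known linear image of a density with $d$-variate parameters.

For $2\le d<D$, the answer is yes exactly when $\beta\ge(d-1)/4$. Below this threshold, the rate passes through phases that behave like dimensions $d+1,d+2,\dots$ as the noise grows. For example, take Lipschitz factors with $d=9$ and $D=12$. For $n^{-1/45}\le\sigma\le1$, the minimax rate is $\sigma^{-12}/n$, the same as without any factorization.

The closest earlier work is that of Fan et al. (2025). They obtained the total variation rate with fully connected networks, and proved the Wasserstein upper bound $n^{-(\beta+d/D)/(2\beta+d)}$. Bartl and Eckstein (2025) found sharp Wasserstein rates for a class of directed graphical models with Lipschitz kernels. Kumar and Deb (2026) treated categorical fields. To our knowledge, the minimax rate for $p_t$ or its score under factorization has not been determined before.

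Our proofs draw on several known ideas. Estimating nonlinear functionals by higher-order U-statistics around a pilot estimator, and the resulting thresholds at a quarter of a dimension, go back to Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008). Shah and Peters (2020) hid a latent variable in the fine digits of a conditioning variable. Our denoising step is a tensor version of max-norm constrained estimation (Cai and Zhou, 2016), and our lower bound uses moment matching (Lepski et al., 1999). The combinatorial lemmas adapt the partition connectivity of Tutte (1961) and Nash-Williams (1961) and the cancellation argument of Weisner (1935).

Section 2 describes the model and Section 3 states the main results. Section 4 treats the Wasserstein distance, and Section 5 discusses what remains open. The proofs are in the Appendix.

### 1.1 Notations and Definitions

Let $\mathcal H^{\beta,K}$ be the $\beta$-Hölder ball of radius $K$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathbb I_D)$. We write $p^\sigma=p*\phi_\sigma$. Constants depend only on $(\beta,D,d,K)$, and $n$ is sufficiently large. The notation $a\lesssim_{\log}b$, or $a=O_{\log}(b)$, means $a\le C(\log n)^Cb$. If this holds in both directions, we write $a\asymp_{\log}b$.

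## 2 Diffused Factorizable Densities

### 2.1 The Forward Process

The Ornstein–Uhlenbeck forward process at time $t$ has the law of $\mu_t\mathbf X_0+\sigma_t\mathbf Z$, where $\mathbf X_0\sim p_0$ and $\mathbf Z$ is an independent standard Gaussian vector. We call $\sigma=\sigma_t/\mu_t$ the noise level and consider the losses
$$d_{\rm TV}^2(\widehat p_t,p_t)\qquad\text{and}\qquad\sigma_t^2\int\|\widehat{\mathbf f}-\nabla\log p_t\|_2^2\,p_t. \tag{1}$$
Since $p_t$ is a dilation of $p_0^\sigma$, we may replace $(p_t,\sigma_t)$ by $(p_0^\sigma,\sigma)$ in both problems.

### 2.2 Example: A Star Graph

The following heuristic motivates the results. Suppose that $X_2$ and $X_3$ are conditionally independent given $X_1$. Divide the range of $X_1$ into $n$ intervals. On each interval, choose the pair of conditional densities at random from a list of $\rho$ pairs. Hölder continuity allows each conditional density to differ from the uniform one by about $n^{-\beta}$.

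Smoothing averages over many intervals. It leaves an interaction between $X_2$ and $X_3$ of rank $\rho$ and size up to $n^{-2\beta}$. Each interval contains about one observation, so the data cannot reveal which pair was used there. The fine position of $X_1$ thus acts as a latent class, and the resulting three-way interaction must be estimated separately.

## 3 Main Results

### 3.1 Assumptions

Fix $2\le d<D$ and $\beta,K>0$. Let $\mathcal P$ be the set of probability densities on $[0,1]^D$ of the form
$$p_0(\mathbf x)=\exp\Big\{\sum_{|I|=d}f_I(\mathbf x_I)\Big\},\qquad f_I\in\mathcal H^{\beta,K}.$$
Up to constants and a rescaling of the cube, these are assumptions (**S**) and (**L**) of Kwon et al. (2026). The set of nonconstant factors is unknown. We write $\mathcal R(\sigma)$ for the minimax risk over $\mathcal P$ under either loss in (1), and consider
$$\sigma_*:=n^{-1/(2\beta+d)}\le\sigma\le1.$$
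At $\sigma=\sigma_*$, the quantity $\sigma^{-d}/n$ equals the squared minimax rate for $p_0$ itself.

### 3.2 Convergence Rate

For integers $u>d$ and $q\ge2$, define
$$s_q(u)=\frac{dq-u}{q-1},\qquad \underline c(u)=\min_{q:\,s_q(u)>0}\frac q{s_q(u)},\qquad \overline c(u)=\min_{q:\,s_q(u)\ge1}\frac q{\lfloor s_q(u)\rfloor},$$
where $\lfloor\cdot\rfloor$ is the usual integer part. If $q$ factors share $s_q(u)$ variables and are otherwise disjoint, they cover $u$ variables. Both $\underline c$ and $\overline c$ are nondecreasing. For $c\in\{\underline c,\overline c\}$, let
$$\psi_c(\sigma)=\frac{\sigma^{-d}}n\ \vee\ \max_{d<u\le D}\left\{\frac{\sigma^{-u}}n\ \wedge\ n^{-\beta c(u)}\sqrt{\frac{\sigma^{-d}}n}\right\}.$$

**Theorem 1.** *For both losses in (1), uniformly in $\sigma\in[\sigma_*,1]$,*
$$\psi_{\overline c}(\sigma)\lesssim_{\log}\mathcal R(\sigma)\lesssim_{\log}\psi_{\underline c}(\sigma).$$
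*There is a single estimator $\widehat p\in\mathcal P$ whose diffused densities and scores attain all the upper bounds.*

**Corollary 2.**

*(a) We have $\mathcal R(\sigma)\asymp_{\log}\sigma^{-d}/n$ uniformly on $[\sigma_*,1]$ if and only if $\beta\ge(d-1)/4$.*

*(b) If $d=2$, then $\mathcal R\asymp_{\log}\psi_c$ with $c(u)=u-1$, for all $\beta$ and $D$.*

*(c) If $\beta\ge d/8$ or $D\le3d/2$, then $\mathcal R\asymp_{\log}\psi_c$ with $c(u)=2/(2d-u)$ and the maximum restricted to $u\le 3d/2$. The bounds of Theorem 1 also agree if $d=3$ and $D\le6$.*

*(d) If $\sigma^{-(2D-d)}\le n^{1-2\beta\overline c(D)}$, then $\mathcal R(\sigma)\asymp_{\log}\sigma^{-D}/n$.*

*(e) In all cases, $1\le\overline c(u)/\underline c(u)<1+1/\lfloor d/2\rfloor$.*

In the smallest case, $d=2$ and $D=3$ with $\beta<1/4$, the result reads
$$\mathcal R(\sigma)\asymp_{\log}\begin{cases}\sigma^{-2}/n,&\sigma_*\le\sigma\le n^{-(1/2-2\beta)},\\ n^{-2\beta-1/2}\sigma^{-1},&n^{-(1/2-2\beta)}\le\sigma\le n^{-(1/4-\beta)},\\ \sigma^{-3}/n,&n^{-(1/4-\beta)}\le\sigma\le1.\end{cases}$$

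### 3.3 Estimation at a Given Resolution

Let $\Pi_k$ be the $L^2$ projection onto the piecewise polynomials of coordinatewise degree at most $\lceil\log n\rceil$ on the dyadic cubes of side $2^{-k}$. Put $k_*=\lceil\log_2(1/\sigma_*)\rceil$. The upper bounds rest on the next result.

**Theorem 3.** *For each $0\le k\le k_*$, there is an estimator $\widehat h_k$ such that*
$$\sup_{p_0\in\mathcal P}\mathbb E\|\widehat h_k-\Pi_kp_0\|_2^2\lesssim_{\log}\psi_{\underline c}(2^{-k}).$$

The idea is as follows. After division by a pilot estimator, $p_0$ becomes $e^F$, where $F$ is a small sum of $d$-variate functions. Taking the logarithm would undo all products of these functions. However, a product of two functions can be estimated from separate observations with variance $O(1/n)$ only if the resolution they share has at most about $n$ cells.

Lemma 7 constructs a substitute for the logarithm that uses only products of this kind. It cancels every term of $e^F$ except those whose factors are locked together by shared high frequencies. Lemma 6 shows that a locked term in $u$ variables has size at most about $n^{-\beta\underline c(u)}$. Inverting the substitute writes $p_0$ as a sum of terms with unbiased estimators. Each estimator is then projected onto the convex hull of about $\exp(2^{kd})$ functions, which produces the square root in $\psi_c$.

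## 4 Consequences for the Wasserstein Distance

Kwon et al. (2026) expected their analysis to extend to the Wasserstein distance $W_1$. The natural candidate is the $d$-dimensional rate $n^{-(\beta+1)/(2\beta+d)}$ (Niles-Weed and Berthet, 2022). Theorem 1 yields the rate that replaces it for rough pairwise models. Let $\mathcal W=\inf_{\widehat P}\sup_{p_0\in\mathcal P}\mathbb E\,W_1(\widehat P,p_0)$.

**Corollary 4.** *We have*
$$\max_{\sigma_*\le\sigma\le1}\sigma\psi_{\overline c}(\sigma)^{1/2}\lesssim_{\log}\mathcal W\lesssim_{\log}\max_{\sigma_*\le\sigma\le1}\sigma\psi_{\underline c}(\sigma)^{1/2}.$$
*If $d=2$, then $\mathcal W\asymp_{\log}n^{-\kappa}$, where*
$$\kappa=\min_{1\le j\le D-1}\Big\{\frac14+\frac1{4j}+\frac{(j-1)\beta}2\Big\}.$$
*If $d=3$, the candidate rate holds up to logarithms if and only if $\beta\ge(\sqrt6-2)/4$.*

The pairwise exponent has $D-2$ phase transitions, at $\beta=1/\{2j(j+1)\}$ for $j=1,\dots,D-2$.

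## 5 Discussion

The effective dimension of a factorizable density can increase along the forward process. Our lower bounds apply to every estimator, and hence to every network architecture.

Two questions remain open. First, when $d\ge3$, $\beta<d/8$ and $D>3d/2$, our bounds can differ at some noise levels, because $s_q(u)$ need not be an integer. Second, our estimator uses $(\beta,d,K)$ and is not claimed to be computationally efficient. We do not know whether score matching over a neural network class attains the same rates.

## Appendix A. Auxiliary Lemmas

The densities in $\mathcal P$ are uniformly bounded above and below on the cube. The class is compact in the uniform norm, so the minimizers used below exist and can be chosen measurably.

### A.1 Types and Partitions

Put $N=\log_2n$ and $J=\lceil N/\beta\rceil$. A *type* is a vector $\mathbf k\in\{0,\dots,J\}^D$. Let $|\mathbf k|$ be the sum of its entries and $\|\mathbf k\|_0$ the number of its nonzero entries. For a family $(\mathbf k_j)_{j\in\mathcal J}$ and a nonempty $S\subseteq\mathcal J$, the *join* $\mathbf k_S$ is the coordinatewise maximum over $S$. The *overlap* is
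$$\operatorname{ov}(S)=\sum_{j\in S}|\mathbf k_j|-|\mathbf k_S|.$$
Adding $j$ to $S$ increases the overlap by $|\mathbf k_j\wedge\mathbf k_S|$. Hence ov is supermodular, and both ov and its increments are nondecreasing in the types.

A family is *sparse* if $\operatorname{ov}(S)\le N(|S|-1)$ for every nonempty $S$. A partition $\tau$ of $\mathcal J$ is sparse if $(\mathbf k_T)_{T\in\tau}$ is sparse. We order partitions by refinement and write $\wedge$ for the common refinement. The partition into singletons is $\hat0$, and the one-block partition is $\hat1$. A family is *locked* if $\hat1$ is its only sparse partition.

**Lemma 5.** *Every family has a finest sparse partition $\tau^*$. If the family is locked, then $\operatorname{ov}(\mathcal J)-\operatorname{ov}(B)\ge N|\mathcal J\setminus B|$ for every nonempty $B\subseteq\mathcal J$.*

**Proof.** Let $\tau$ and $\tau'$ be sparse. Take $\ell$ blocks of $\tau\wedge\tau'$, and sort them into $g$ groups according to the block of $\tau$ that contains them. Their overlap is the sum of the overlaps within the groups, plus the overlap of the $g$ joins. Members of a group lie in distinct blocks of $\tau'$, so the total is at most $N(\ell-g)+N(g-1)$. Thus $\tau\wedge\tau'$ is sparse, which proves the first claim.

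A partition minimizing $\sum_T(|\mathbf k_T|-N)$ is sparse, because merging blocks cannot decrease this sum. For a locked family, the minimizer is therefore $\hat1$. Comparing it with the partition into $B$ and singletons gives the second claim. ∎

An *elementary type* has the form $a\mathbf 1_I$ with $|I|=d$ and $1\le a\le J$. The *cost* of a family of elementary types is the sum of its levels $a$.

**Lemma 6.** *Let $0<\lambda\le1$. Suppose that $(\mathbf k_j)_{j\in S}$ satisfies $\|\mathbf k_S\|_0\ge u>d$ and*
$$\operatorname{ov}(S)-\operatorname{ov}(R)\ge\lambda N|S\setminus R|\qquad\text{for all nonempty }R\subseteq S.$$
*For each $j$, let $\mathcal E_j$ be a locked family of elementary types whose join is at least $\mathbf k_j$. Then $\sum_j\operatorname{cost}(\mathcal E_j)\ge\lambda N\underline c(u)$.*

**Proof.** Let $\mathcal E$ be the disjoint union of the $\mathcal E_j$. For nonempty $B\subseteq\mathcal E$, put $g(B)=\operatorname{ov}(B)-\lambda N(|B|-1)$. We first show that $g(B)\le g(\mathcal E)$.

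By Lemma 5, $\mathcal E_j$ maximizes $g$ among its nonempty subsets. In particular, $g(\mathcal E_j)\ge0$. By supermodularity, adjoining to $B$ any $\mathcal E_j$ that it meets does not decrease $g$. We may thus assume that $B=\bigcup_{j\in R}\mathcal E_j$. Then
$$g(B)=\sum_{j\in R}g(\mathcal E_j)+\operatorname{ov}'(R)-\lambda N(|R|-1),$$
where $\operatorname{ov}'$ is the overlap of the joins of the $\mathcal E_j$. Its increments dominate those of ov, so the hypothesis gives $g(B)\le g(\mathcal E)$.

List $\mathcal E$ as $a_1\mathbf 1_{I_1},\dots,a_q\mathbf 1_{I_q}$ with $a_1\ge\dots\ge a_q$. Since $u>d$, we have $q\ge2$. Put $o_j=|I_j\cap\bigcup_{i<j}I_i|$, so that $\sum_{j\ge2}o_j\le dq-u$. Taking $B$ to be the first $l$ members gives
$$\sum_{j>l}(a_jo_j-\lambda N)\ge0\qquad(l\ge1).$$
Apply summation by parts with the nondecreasing weights $1/a_j$, and then the Cauchy–Schwarz inequality. Since $a_1$ is the largest level,
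$$dq-u\ge\lambda N\sum_{j\ge2}\frac1{a_j}\ge\frac{\lambda N(q-1)^2}{\sum_{j\ge2}a_j}\ge\frac{\lambda Nq(q-1)}{\sum_{j\ge1}a_j}.$$
Hence $\sum_ja_j\ge\lambda Nq/s_q(u)\ge\lambda N\underline c(u)$. ∎

### A.2 A Substitute for the Logarithm

Let $E_k^r$ be the projection in $L^2[0,1]$ onto the piecewise polynomials of degree at most $r$ on the $2^k$ dyadic intervals, and put $E^r_{-1}=0$. Its kernel is bounded by $(r+1)^22^k$ and vanishes unless both arguments lie in the same interval. Define
$$\Delta^r_{\mathbf k}=\bigotimes_{i=1}^D(E^r_{k_i}-E^r_{k_i-1}),\qquad\mathcal V^r_{\mathbf k}=\operatorname{range}\bigotimes_{i=1}^DE^r_{k_i}.$$
For fixed $r$, the $\Delta^r_{\mathbf k}$ are mutually orthogonal projections. Every $h\in\mathcal V^r_{\mathbf k}$ equals $\sum_{\mathbf k'\le\mathbf k}\Delta^r_{\mathbf k'}h$.

A *sparse product* is a map $(h_j)\mapsto\prod_j\Delta^r_{\mathbf k_j}h_j$, where $(\mathbf k_j)$ is sparse, and $r$ and the number of arguments are bounded. A *tree* is a composition of boundedly many sparse products in which each argument is used once. The identity counts as a tree. An *admissible map* is a linear combination of $O_{\log}(1)$ trees with bounded coefficients. Given symmetric multilinear maps $w_1,w_2,\dots$ and a partition $\pi$, write
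$$w_\pi(h)=w_{|\pi|}\Big(\big(\textstyle\prod_{j\in B}h_j\big)_{B\in\pi}\Big).$$

**Lemma 7.** *Fix an integer $Q$, and put $r_\ell=\lceil\beta\rceil Q^{Q-\ell}$. There are symmetric admissible $\ell$-linear maps $w_\ell$ for $\ell\le Q$, with $w_1$ the identity, that have the following property. If $h_j\in\mathcal V^{r_\ell}_{\mathbf k_j}$ for $j\in[\ell]$, then $\sum_\pi w_\pi(h)$ lies in $\mathcal V^{r_1}_{\mathbf k_{[\ell]}}$, and it vanishes unless $(\mathbf k_j)$ is locked.*

**Proof.** We construct $w_\ell$ by induction so that, for such arguments, $w_\ell(h)\in\mathcal V^{r_1}_{\mathbf k_{[\ell]}}$ and
$$\sum_{\pi:\ \pi\wedge\tau=\pi'}w_\pi(h)=0\qquad\text{for every sparse }\tau\ne\hat1\text{ and every }\pi'\le\tau.\tag{2}$$
Summing (2) over $\pi'$ then proves the lemma. For $\ell=1$, there is nothing to show.

Let $\ell\ge2$. If $\pi'\ne\hat0$, then (2) follows from the induction hypothesis applied to the products over the blocks $B\in\pi'$. Indeed, these products lie in $\mathcal V^{r_{|\pi'|}}_{\mathbf k_B}$, and $\tau$ induces a sparse partition of them with at least two blocks.

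Define
$$w_\ell(h)=-\sum_{(\mathbf k_j)\text{ not locked}}\ \ \sum_{\pi\ne\hat0:\ \pi\wedge\tau^*=\hat0}w_\pi\big(\Delta^{r_\ell}_{\mathbf k_1}h_1,\dots,\Delta^{r_\ell}_{\mathbf k_\ell}h_\ell\big),$$
where $\tau^*$ is the finest sparse partition of $(\mathbf k_j)$. This map is symmetric, and it has the required range by induction. The members of a block of $\pi$ lie in distinct blocks of $\tau^*$, so they form a sparse family. Hence $w_\ell$ is admissible.

It remains to prove (2) for $\pi'=\hat0$. Lowering the types keeps $\tau$ sparse, so by multilinearity we may assume that $h_j=\Delta^{r_\ell}_{\mathbf k_j}h_j$. Then $\tau^*\le\tau$, and the definition gives $\sum_{\pi\wedge\tau^*=\hat0}w_\pi(h)=0$. This sum is the total of the left sides of (2) over all $\pi'\le\tau$ with $\pi'\wedge\tau^*=\hat0$. Those with $\pi'\ne\hat0$ vanish, so the remaining one vanishes too. ∎

### A.3 Trees of Empirical Measures

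Consider a tree in which every argument passes through some $\Delta^r_{\mathbf k}$. Expand each $\Delta^r_{\mathbf k}$ into operators $\pm\bigotimes_iE^r_{k_i'}$ with $\mathbf k'\le\mathbf k$. The value of the tree at $\mathbf x$ becomes a sum of boundedly many *patterns*
$$\mathbb E\Big[\Gamma(\mathbf Y)\prod_jh_j(\mathbf Y^j)\ \Big|\ \mathbf Y^0=\mathbf x\Big],\qquad|\Gamma|\lesssim1.$$
Here $\mathbf Y$ assigns a point of the cube to each node, and the root $\mathbf Y^0$ is uniform. Each child keeps the first $k_i'$ binary digits of coordinate $i$ of its parent and redraws the others.

For a nonempty set $U$ of arguments, the digits of $(\mathbf Y^j)_{j\in U}$ are independent fair bits, apart from finitely many identifications. Let $\iota(U)$ count these, where a class of $l$ identified digits contributes $l-1$. Then $(\mathbf Y^j)_{j\in U}$ has density $\varrho_U=2^{\iota(U)}1_{M_U}$, where $M_U$ is the set of tuples satisfying the identifications. We use three facts.

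- **(P1)** Suppose that trees are substituted into the arguments $j\in S$ of an outer tree. If $U_j$ is a nonempty set of arguments of the $j$th inner tree, then $\iota(\bigcup_jU_j)\le\iota(S)+\sum_j\iota(U_j)$. Indeed, at each digit position, at most one class in $U_j$ inherits its digit from $\mathbf Y^j$.
- **(P2)** We have $\nu(U):=2^{\iota(U)}n^{-|U|}\le1/n$. For one product this follows from sparsity, and (P1) extends it to trees.
- **(P3)** If argument $j$ enters through $\Delta^r_{\mathbf k_j}$, then $\iota(S)-\iota(R)\le\operatorname{ov}(S)-\operatorname{ov}(R)$ for nonempty $R\subseteq S$. Indeed, adding $j$ to $R$ creates at most $|\mathbf k_j\wedge\mathbf k_R|$ identifications.

Fix $\widetilde p\in\mathcal P$ and $n'\asymp n$. Let $\zeta_j$, $j\in U$, be independent copies of the centered signed measure
$$\frac1{n'}\sum_{i\le n'}\frac{\delta_{\mathbf X^i}}{\widetilde p(\mathbf X^i)}-\frac{p_0}{\widetilde p}.$$
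Write $\zeta_U(G)=\int G\,\mathrm d\bigotimes_j\zeta_j$. Independence and centering give
$$\mathbb E\,\zeta_U(G)^2\lesssim n^{-|U|}\int G^2.\tag{3}$$

**Lemma 8.** *Let $\mathcal G$ be a finite set of functions with $|G|\le\varrho_U$, and put $L=\log(2|\mathcal G|)$. Then*
$$\mathbb E\max_{G\in\mathcal G}|\zeta_U(G)|\lesssim_{\log}\sqrt{L\nu(U)}+L/n.$$

**Proof.** Put $\nu=\nu(U)$. Call a tuple of observations, one from each sample, *matched* if it lies in $M_U$. After symmetrizing in each sample, it suffices to bound
$$\mathbb E\max_G\Big|\sum_{\mathbf i}a_{G,\mathbf i}\prod_{j\in U}\epsilon_{j,i_j}\Big|,\qquad|a_{G,\mathbf i}|\le C\nu\,1\{\mathbf i\text{ is matched}\},$$
where the $\epsilon_{j,i}$ are independent signs. The expected number of matched tuples is $O(1/\nu)$, so $\mathbb E\max_G\|a_G\|_2\lesssim\sqrt\nu$.

The *degree* of an observation is the number of matched tuples containing it. To bound its $l$th moment, choose $l$ such tuples one after another. Suppose that the next tuple reuses earlier observations, including the given one, in a nonempty set $R$ of positions. There are at most $l^{|U|}(n')^{|U\setminus R|}$ choices for it. Each is matched with conditional probability $O(2^{\iota(R)-\iota(U)})$. By (P2),
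$$n^{|U\setminus R|}2^{\iota(R)-\iota(U)}=\nu(R)/\nu\le1/(n\nu).$$
The $l$th moment is therefore at most $\{Cl^{|U|}/(n\nu)\}^l$. Let $\Theta$ be $\nu$ times the largest degree. Taking $l=\lceil\log n\rceil$ gives $\mathbb E\Theta\lesssim_{\log}1/n$.

Condition on the observations, and write the sum as $\langle\epsilon_1,\mathbf g_G\rangle$, where $\mathbf g_G$ is multilinear in the other sign vectors. Averaging over $\epsilon_1$ bounds the expected maximum by $\sqrt{2L}\,\mathbb E\max_G\|\mathbf g_G\|_2$.

On the solid cube of signs, the Jacobian of $\mathbf g_G$ has absolute row and column sums $O(\Theta)$. Thus $\|\mathbf g_G\|_2$ is separately convex and $O(\Theta)$-Lipschitz, with mean at most $\|a_G\|_2$. A separately convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $y$ with probability at most $e^{-y^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Hence
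$$\mathbb E\max_G\|\mathbf g_G\|_2\le\max_G\|a_G\|_2+C\Theta\sqrt L.$$
Averaging over the observations finishes the proof. ∎

## Appendix B. Proof of Theorem 3

Put $m=2^k$ and $\Pi=\Pi_k$. Let $u$ be the largest integer in $(d,D]$ with $m^u/n\le n^{-\beta\underline c(u)}\sqrt{m^d/n}$, and let $u=d$ if there is none. With the convention $\underline c(D+1)=\infty$, it suffices to attain the risk
$$\frac{m^u}n+n^{-\beta\underline c(u+1)}\sqrt{\frac{m^d}n}\tag{4}$$
up to logarithms, because each of the two terms is at most $\psi_{\underline c}(1/m)$.

### B.1 A Norm and a Polytope

Let $\|h\|_*$ be the infimum of all $C$ for which
$$h(\mathbf x)=C\,\mathbb E_\omega\prod_{|I|=d}g_I(\mathbf x_I,\omega)$$
for some random element $\omega$ and measurable functions with $|g_I|\le1$. Mixing and multiplying representations shows that this norm is countably subadditive and submultiplicative. It dominates the uniform norm.

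Each $E^r_k$ acts by a random change of one coordinate together with a bounded weight. It is therefore bounded in $\|\cdot\|_*$, uniformly in $k$. Consequently, admissible maps have norm $O_{\log}(1)$.

Let $(P_l)$ be the $O(m\log n)$ orthonormal piecewise Legendre polynomials whose tensor products span the range of $\Pi$. Let $\Phi$ consist of the functions
$$m^{-D/2}\sum_{\mathbf l}\prod_{|I|=d}g_I(\mathbf l_I)\prod_{i=1}^DP_{l_i}(x_i),\qquad g_I(\mathbf l_I)\in\{-1,1\}.$$
Then $\log|\Phi|\lesssim_{\log}m^d$, and $\|\varphi\|_\infty\lesssim_{\log}1$ for all $\varphi\in\Phi$. Moreover,
$$\|h\|_*\le1\quad\Longrightarrow\quad\Pi h\in\operatorname{conv}\Phi.\tag{5}$$
To see this, note that $\|P_l\|_1\le m^{-1/2}$. For each pair $(i,l)$, draw an independent point with density proportional to $|P_l|$. This expresses $m^{D/2}$ times the coefficient array of $h$ as an average of arrays $\prod_Ig_I(\mathbf l_I)$ with $|g_I|\le1$. By multilinearity, these are convex combinations of arrays with $g_I=\pm1$.

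### B.2 Expansion around a Pilot Estimator

Use half of the sample to form a histogram with bins of side about $n^{-1/(D+2)}$. Let $\widetilde p$ be a nearest element of $\mathcal P$ in the uniform norm. By Bernstein's inequality, there is a constant $\gamma>0$ such that $\|\widetilde p-p_0\|_\infty\lesssim n^{-\gamma}$ with probability at least $1-1/n$. Our final estimator is bounded by $O_{\log}(1)$, so we may condition on a pilot with this property.

Put $F=\log(p_0/\widetilde p)$ and $\delta=e^F-1$. The ANOVA components of $F$ depend on at most $d$ variables and are bounded by $C\|F\|_\infty$. Hence $\|F\|_*$ and $\|\delta\|_*$ are $O(n^{-\gamma})$. Also, $\|\widetilde p\|_*\lesssim1$. All remainders in this subsection are measured in $\|\cdot\|_*$.

Piecewise polynomial approximation of the Hölder components of $F$ gives
$$F=\sum_{\mathbf e=a\mathbf 1_I}F_{\mathbf e}+O(1/n),\qquad F_{\mathbf e}\in\mathcal V^{\lceil\beta\rceil}_{\mathbf e},\qquad\|F_{\mathbf e}\|_*\lesssim2^{-\beta a}.\tag{6}$$
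Apply Lemma 7 with $Q=\lceil2/\gamma\rceil$, and define
$$\Psi=\sum_{\ell=1}^Q\frac{w_\ell(\delta,\dots,\delta)}{\ell!}.\tag{7}$$
Expanding the exponential gives
$$\Psi=\sum_{q=1}^Q\frac1{q!}\sum_{\pi\text{ partition of }[q]}w_\pi(F,\dots,F)+O_{\log}(1/n).$$
Now insert (6). By Lemma 7, only locked families $\mathcal E$ contribute. The contribution of $\mathcal E$ has norm $O_{\log}(2^{-\beta\operatorname{cost}(\mathcal E)})$, and $\Delta^{r_1}_{\mathbf k}$ annihilates it unless the join of $\mathcal E$ is at least $\mathbf k$. Thus the functions $\Psi_{\mathbf k}=\Delta^{r_1}_{\mathbf k}\Psi$ satisfy $\Psi=\sum_{\mathbf k}\Psi_{\mathbf k}+O_{\log}(1/n)$ and
$$\|\Psi_{\mathbf k}\|_*\lesssim_{\log}A(\mathbf k):=\frac1n\vee\max_{\mathcal E}2^{-\beta\operatorname{cost}(\mathcal E)}\le1.$$
The maximum is over locked families of at most $Q$ elementary types with join at least $\mathbf k$. It is zero if there is no such family.

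Rewrite (7) as $\delta=\Psi-\sum_{\ell\ge2}w_\ell(\delta,\dots,\delta)/\ell!$, and substitute this identity into itself $Q$ times. Every term that still contains $\delta$ has degree greater than $Q$, and all terms of such degree are $O_{\log}(1/n)$. Up to this error, $\delta$ is therefore a known linear combination, with bounded coefficients, of $O_{\log}(1)$ terms
$$T=v(\Psi_{\mathbf k_1},\dots,\Psi_{\mathbf k_\ell}),\qquad v\text{ a tree}.$$
Since $\Pi p_0=\Pi\widetilde p+\Pi(\widetilde p\delta)$, it suffices to estimate each $h=\Pi(\widetilde pT)$ with risk (4). By (5), we have $h\in A_T\operatorname{conv}\Phi$ for a known number $A_T\lesssim_{\log}\prod_jA(\mathbf k_j)$.

### B.3 Estimation of One Term

Substitute (7) into $T$. Replace each occurrence of $\delta$ by
$$\frac1{n'}\sum_i\frac{\delta_{\mathbf X^i}}{\widetilde p(\mathbf X^i)}-1=\delta+\zeta,$$
using disjoint parts of the remaining sample for different arguments. At most $Q^2$ parts are needed. Call the result $\widehat T$, and let $\widehat h$ be the $L^2$ projection of $\Pi(\widetilde p\widehat T)$ onto $A_T\operatorname{conv}\Phi$.

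The error $\Pi(\widetilde p\widehat T)-h$ is a sum of $O_{\log}(1)$ terms $\xi$. Each comes from a pattern in which a nonempty set $U$ of arguments holds independent copies of $\zeta$, while the other arguments hold the bounded function $\delta$. Let $S\subseteq[\ell]$ index the factors $\Psi_{\mathbf k_j}$ that contain an argument from $U$.

Let $\xi_1$ be the sum of the terms with $\|\mathbf k_S\|_0\le u$, and let $\xi_2$ be the sum of the others. The projection inequality $\|\widehat h-h\|_2^2\le\langle\xi_1+\xi_2,\widehat h-h\rangle$ implies
$$\|\widehat h-h\|_2^2\le\|\xi_1\|_2^2+4A_T\max_{\varphi\in\Phi}|\langle\xi_2,\varphi\rangle|.\tag{8}$$

*Terms of $\xi_1$.* We have $\xi(\mathbf x)=\zeta_U(G_{\mathbf x})$. Here $|G_{\mathbf x}|$ is at most $O_{\log}(1)$ times the conditional density of $(\mathbf Y^j)_{j\in U}$, given that $\mathbf Y^0$ lies in the dyadic cube of side $1/m$ containing $\mathbf x$. These points depend on at most $u$ coordinates of $\mathbf Y^0$, so the conditional density is at most $m^u2^{\iota(U)}$. Hence $\int G_{\mathbf x}^2\lesssim_{\log}m^u2^{\iota(U)}$. By (3) and (P2),
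$$\mathbb E\|\xi\|_2^2\lesssim_{\log}m^u/n.$$

*Terms of $\xi_2$.* Compute $\iota(S)$ in the outer pattern, including the operators $\Delta^{r_1}_{\mathbf k_j}$, and put $\alpha=|S|-1-\iota(S)/N\ge0$. By (P1) and (P2), $\nu(U)\le n^{-1-\alpha}$. We claim that
$$n^{-\alpha/2}\prod_{j\le\ell}A(\mathbf k_j)\le n^{-\beta\underline c(u+1)}\vee n^{-1/2}.\tag{9}$$
This is immediate if $\alpha\ge1$ or if some $A(\mathbf k_j)$ equals $1/n$. Otherwise, (P2) and (P3) give, for nonempty $R\subsetneq S$,
$$\operatorname{ov}(S)-\operatorname{ov}(R)\ge N(|S\setminus R|-\alpha)\ge(1-\alpha)N|S\setminus R|.$$
Since $\|\mathbf k_S\|_0\ge u+1$, Lemma 6 yields $\prod_{j\in S}A(\mathbf k_j)\le n^{-(1-\alpha)\beta\underline c(u+1)}$. The left side of (9) is then at most a weighted geometric mean of the two numbers on its right, which proves the claim.

Finally, $\langle\xi,\varphi\rangle=\zeta_U(G_\varphi)$ with $|G_\varphi|\lesssim_{\log}\varrho_U$. Lemma 8 and (9) give
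$$A_T\,\mathbb E\max_{\varphi\in\Phi}|\langle\xi,\varphi\rangle|\lesssim_{\log}n^{-\beta\underline c(u+1)}\sqrt{\frac{m^d}n}+\frac{m^d}n.$$
Together with (8), this proves (4). ∎

## Appendix C. Proofs for the Convergence Rate

### C.1 Upper Bound in Theorem 1

Let $\widehat p$ minimize $\sum_{k\le k_*}\|\Pi_kp-\widehat h_k\|_2^2/\psi_{\underline c}(2^{-k})$ over $p\in\mathcal P$, and put $h=\widehat p-p_0$. Comparison with $p=p_0$ and Theorem 3 give
$$\mathbb E\|\Pi_kh\|_2^2\lesssim_{\log}\psi_{\underline c}(2^{-k})\qquad(0\le k\le k_*).\tag{10}$$
Choose $k$ with $2^{-k}\le\sigma<2^{1-k}$. We show that both losses are $O_{\log}(\|\Pi_kh\|_2^2+1/n)$.

Let $\mathbb E_{\mathbf x}$ denote expectation given $\mathbf X_0+\sigma\mathbf Z=\mathbf x$, and put $\mathbf z=(\mathbf x-\mathbf y)/\sigma$. Differentiation under the integral gives
$$\sigma(\nabla\log\widehat p^\sigma-\nabla\log p_0^\sigma)(\mathbf x)=-\frac1{\widehat p^\sigma(\mathbf x)}\int(\mathbf z-\mathbb E_{\mathbf x}\mathbf Z)\,\phi_\sigma(\mathbf x-\mathbf y)h(\mathbf y)\,\mathrm d\mathbf y.\tag{11}$$
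Since $\widehat p\asymp p_0$, the squared norm of (11) is $O(\mathbb E_{\mathbf x}\|\mathbf Z\|_2^2)$, and $|h^\sigma|\lesssim p_0^\sigma$.

Let $\Omega=\{p_0^\sigma\ge n^{-3}\}$. Gaussian tail bounds show that $\Omega$ has volume $O_{\log}(1)$, that $\int_{\Omega^c}p_0^\sigma=O_{\log}(n^{-3})$, and that $\mathbb E_{\mathbf x}\|\mathbf Z\|_2^2\lesssim\log n$ on $\Omega$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(1/n)$ to either loss.

The $r$th derivative of the standard normal density is bounded by $\sqrt{r!}$. By Taylor's theorem, the range of $\Pi_k$ approximates $\phi_\sigma(\mathbf x-\cdot)$ and $\mathbf z\phi_\sigma(\mathbf x-\cdot)$ uniformly, with error smaller than any power of $1/n$. On $\Omega$, we may therefore replace $h$ by $\Pi_kh$.

The total variation bound now follows from $\|(\Pi_kh)^\sigma\|_1\le\|\Pi_kh\|_2$. For the score, the Cauchy–Schwarz inequality bounds the squared norm of the integral in (11) by
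$$C\log n\cdot p_0^\sigma(\mathbf x)\,\big\{(\Pi_kh)^2*\phi_\sigma\big\}(\mathbf x).$$
Integration against $p_0^\sigma/(\widehat p^\sigma)^2$ gives $C\log n\,\|\Pi_kh\|_2^2$. ∎

### C.2 Lower Bound in Theorem 1

We show that, for every estimator, the loss exceeds the stated bound with probability bounded away from zero under some $p_0\in\mathcal P$.

If $\sigma>(\log n)^{-2}$, the bound is $1/n$ up to logarithms. Use Le Cam's two-point method with densities proportional to $\exp(\pm x_1/\sqrt n)$. Their smoothed versions give probabilities to $\{x_1>1/2\}$ that differ by at least $c/\sqrt n$. Their scores also differ by at least $c/\sqrt n$ on the cube. Indeed, the derivative of the first score coordinate with respect to the tilt is $\sigma^{-2}\operatorname{Var}_{\mathbf x}(X_{0,1})\gtrsim1$.

Now let $\sigma\le(\log n)^{-2}$, and let $m$ be the power of two with $1/2<m\sigma\log n\le1$. Put
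$$\Lambda_d=m^d,\qquad\Lambda_u=m^u\wedge n^{-\beta\overline c(u)}\sqrt{nm^d}\quad(u>d).$$
Then $\psi_{\overline c}(\sigma)\asymp_{\log}\max_u\Lambda_u/n$. If $\Lambda_u\le m^{u-1}\log^2n$, then $\Lambda_u\le\Lambda_{u-1}\log^2n$. It therefore suffices to prove the bound $\Lambda_u/n$ for $u=d$ and for those $u>d$ with
$$\Lambda_u>m^{u-1}\log^2n.\tag{12}$$
We first treat the latter case.

#### C.2.1 The Prior

Let $q$ attain $\overline c(u)$, and put $s=\lfloor s_q(u)\rfloor\in[1,d-1]$. Then
$$s+(q-1)(d-s)\le u-1,\qquad s+q(d-s)\ge u.\tag{13}$$
The first inequality holds because otherwise $q-1$ would give a smaller ratio. Split the first $u$ coordinates as $(\mathbf z,\mathbf y^1,\dots,\mathbf y^q)$. Here $\mathbf z$ has dimension $s$, each $\mathbf y^j$ with $j<q$ has dimension $d-s$, and $\mathbf y^q$ has dimension between $1$ and $d-s$. Define
$$\rho=\lfloor\Lambda_u/m^d\rfloor,\qquad H=\rho m^d,\qquad\eta^2=\frac H{n(\log n)^{2q+1}},\qquad\varepsilon^q=\eta\sqrt\rho.$$
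Then $1\le\rho\le m^{u-d}$, $H\asymp\Lambda_u$ and $\varepsilon=o(n^{-\beta/s})$.

Divide $[1/4,3/4]$ into $m$ equal intervals. This gives coarse cells $C$ for $\mathbf z$ and cells $k_j$ for $\mathbf y^j$. Divide the coarse cells dyadically into fine cells $c$, whose total number lies in $[n,2^sn)$. Let $b_C$ and $b_c$ be copies of a fixed smooth nonnegative bump, rescaled to be supported in the respective cells. Let $e_{k_j}$ be the similarly rescaled tensor power of a smooth univariate bump with mean zero. All bumps have uniform norm one.

Identify the $m^{u-d}$ tuples $(k_2,\dots,k_q)$ with a product of copies of $\mathbb Z_2$. Choose $\rho$ distinct characters $\chi_\omega=\prod_{j\ge2}\chi_{j,\omega}(k_j)$, $\omega\in[\rho]$. Let $\theta=(\theta(C,\omega,k_1))$ be uniform on $\{-1,1\}^H$, and put
$$\xi_1(C,\omega,k_1)=\theta(C,\omega,k_1),\qquad\xi_j(C,\omega,k_j)=\chi_{j,\omega}(k_j)\quad(j\ge2).$$
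Give each fine cell an independent uniform label $\omega_c\in[\rho]$. For $\mathbf z\in c\subseteq C$, set
$$p_0(\mathbf x)=\prod_{j=1}^q\Big\{1+\varepsilon b_c(\mathbf z)\sum_{k_j}\xi_j(C,\omega_c,k_j)e_{k_j}(\mathbf y^j)\Big\},$$
and set $p_0=1$ elsewhere on the cube. This is a density under which $\mathbf z$ is uniform. The logarithm of each factor depends on at most $d$ variables and has Hölder norm $O(\varepsilon n^{\beta/s})=o(1)$. Hence $p_0\in\mathcal P$.

#### C.2.2 The Information Bound

Let $\mathsf M(\theta)$ be the list of all averages
$$\frac1\rho\sum_{\omega}\prod_{i=1}^l\xi_{j_i}(C,\omega,k^{(i)}),\qquad l<q.$$
By (13), there are $O(m^{u-1})$ of them, and each takes at most $\rho+1$ values. By (12), $\mathsf M(\theta)$ has entropy $o(H)$. We reveal it to the statistician.

Condition on the $\mathbf z$-coordinates of the sample, which are independent of $\theta$ and the labels. With probability tending to one, no fine cell contains more than $\log n$ observations. Assume that this holds. Given $\theta$, the data in different fine cells are independent. The likelihood $L_{c,\theta}$ of one cell is an average over $\omega\in[\rho]$ of products of at most $q\log n$ factors of the form $1+\varepsilon y$ with $|y|\le1$.

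Expand $L_{c,\theta}$ in powers of $\varepsilon$. The terms of degree less than $q$ depend on $\theta$ only through $\mathsf M(\theta)$. The remainder is an average of $\rho$ functions that are independent under the prior, each bounded by $2(q\varepsilon\log n)^q$.

Let $L_c^0$ be obtained by replacing the remainder with its prior mean. It depends only on $\mathsf M(\theta)$ and is at least $1/2$. It integrates to one, because the coefficient of every positive power of $\varepsilon$ integrates to zero. Therefore
$$\mathbb E_\theta\operatorname{KL}(L_{c,\theta},L_c^0)\le2\,\mathbb E_\theta\int(L_{c,\theta}-L_c^0)^2\lesssim\frac{(\varepsilon\log n)^{2q}}\rho=\frac H{n\log n}.$$
Sum over the at most $n$ occupied cells and add the entropy of $\mathsf M(\theta)$. This shows that the mutual information between $\theta$ and everything observed is $o(H)$.

A Hamming ball of radius $H/4$ has prior probability at most $e^{-H/8}$. By Fano's inequality, every decoder is within Hamming distance $H/4$ of $\theta$ with probability $o(1)$.

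#### C.2.3 Separation after Smoothing

On $\Omega_0=[1/4,3/4]^D$, define the seminorm $\|g\|_\circ=\int_{\Omega_0}|g-g^\flat|$. Here $g^\flat$ averages $g$ over each of the $m$ intervals in the first coordinate of $\mathbf y^1$. If $\partial$ denotes the derivative in that coordinate, then
$$\|g\|_\circ\le2\|g\|_{L^1(\Omega_0)},\qquad\|g\|_\circ\le m^{-1}\|\partial g\|_{L^1(\Omega_0)}.\tag{14}$$

Let $\overline p_\theta$ be the mean of $p_0$ over the labels. Call $\theta$ *flat* if $|\rho^{-1/2}\sum_\omega\theta(C,\omega,k_1)\chi_\omega|\le\log n$ at every index $(C,k_1,\dots,k_q)$. By Hoeffding's inequality, $\theta$ is flat with probability tending to one.

Take flat $\theta,\theta'$ with $\mathsf M(\theta)=\mathsf M(\theta')$ and Hamming distance greater than $H/4$. Put
$$a(C,k_1,\dots,k_q)=\rho^{-1/2}\sum_\omega(\theta-\theta')(C,\omega,k_1)\,\chi_\omega(k_2,\dots,k_q).$$
By orthogonality of the characters, the mean of $a^2$ over all indices lies in $[1,4]$. The lower moments agree, so
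$$h:=\overline p_\theta-\overline p_{\theta'}=\eta\sum_{C,k_1,\dots,k_q}a\,\Big(\sum_{c\subseteq C}b_c^q\Big)\prod_je_{k_j}.$$
Let $\varphi=\sum a\,b_C\prod_je_{k_j}$, multiplied by a fixed smooth nonnegative bump supported in $[1/4,3/4]^{D-u}$ in the remaining coordinates. The number of fine cells in each coarse cell tends to infinity, and distinct cells have disjoint supports. Hence
$$\int\varphi h\gtrsim\eta,\qquad\|h\|_2\lesssim\eta,\qquad\|\varphi\|_2\lesssim1,\qquad\|\nabla\varphi\|_2\lesssim m,\qquad\|\varphi\|_\infty\lesssim\log n.$$
Since $\|\varphi^\sigma-\varphi\|_2\lesssim\sigma m=o(1)$, we also have $\int\varphi h^\sigma\gtrsim\eta$.

All the smoothed densities are $1+o(1)$ uniformly on $\Omega_0$. There, $\log\overline p_\theta^\sigma-\log\overline p_{\theta'}^\sigma=(1+o(1))h^\sigma$, and the error term contributes $o(\eta)$ to the integral against $\varphi$. As $\varphi^\flat=0$, we obtain
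$$\|\log\overline p_\theta^\sigma-\log\overline p_{\theta'}^\sigma\|_\circ\gtrsim\eta/\log n.\tag{15}$$

The labels cause only a smaller fluctuation. The kernel $\phi_\sigma(\mathbf x-\cdot)$ gives mass $O(\sigma^{-s}/n)$ to each set $\{\mathbf z\in c\}$. Independence of the labels and $s<d$ give
$$\operatorname{Var}\{p_0^\sigma(\mathbf x)\mid\theta\}\lesssim\varepsilon^2\sigma^{-s}/n=o(\eta^2/\log^2n).\tag{16}$$

Given an estimator $\widehat g$ of $\log p_0^\sigma$, choose a flat $\theta'$ with the revealed moments that minimizes $\|\widehat g-\log\overline p_{\theta'}^\sigma\|_\circ$. By (15), (16) and the conclusion of Section C.2.2,
$$\|\widehat g-\log p_0^\sigma\|_\circ\gtrsim\eta/\log n\tag{17}$$
with probability tending to one. Otherwise, this decoder would be within distance $H/4$ of $\theta$ too often.

For a density estimator, truncate it to $[1/2,2]$ and let $\widehat g$ be its logarithm. For an estimator that is a general measure, do the same with its absolutely continuous part. For a score estimator, let $\widehat g$ be an antiderivative of the relevant coordinate. By (14), (17) and $m\sigma\asymp1/\log n$, both losses are at least $\eta^2\asymp_{\log}\Lambda_u/n$, up to logarithms.

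#### C.2.4 The Case $u=d$

Take $q=\rho=1$, omit $\mathbf z$, and let $p_0=1+\varepsilon\sum_k\theta(k)e_k(\mathbf y^1)$, where $\mathbf y^1$ has dimension $d$. Put $H=m^d$ and $\varepsilon^2=\eta^2=H/(n\log^3n)$. Since $m\le1/\sigma_*$, we have $\varepsilon m^\beta=o(1)$, so $p_0\in\mathcal P$. The mutual information is at most $n\varepsilon^2=o(H)$. Section C.2.3 now applies, with no labels and no revealed moments. ∎

### C.3 Proof of Corollary 2

The ratio $q/s_q(u)=q(q-1)/(dq-u)$ is nondecreasing from $q$ to $q+1$ exactly when $2u\le d(q+1)$. It is therefore minimized at $q=\lceil2u/d\rceil-1$, where $s_q(u)\ge d/2$. This proves (e).

We have $\overline c(u)=\underline c(u)$ whenever $s_q(u)$ is an integer at a minimizer. The following pairs $(q,s_q)$ are minimizers:

- $(u-1,1)$ if $d=2$;
- $(2,2d-u)$ if $u\le3d/2$;
- $(3,2)$ and $(4,2)$ if $d=3$ and $u=5,6$, respectively.

If $u>3d/2$, then $q/s_q(u)\ge q(q-1)/\{d(q-3/2)\}\ge4/d$, because $(q-2)(q-3)\ge0$. Any term of $\psi_c$ with $\beta c(u)\ge1/2$ is at most $\sigma^{-d}/n$. These facts prove (b) and (c).

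In particular, $\underline c(d+1)=\overline c(d+1)=2/(d-1)$, which gives sufficiency in (a). If $\beta<(d-1)/4$, take $\sigma=n^{-a}$ with $a>0$ small. Then $\psi_{\overline c}(\sigma)\ge\sigma^{-d-1}/n$, which gives necessity. Under the condition in (d), both bounds of Theorem 1 equal $\sigma^{-D}/n$. ∎

### C.4 Proof of Corollary 4

We have $d_{\rm TV}(P*\phi_\sigma,P'*\phi_\sigma)\le W_1(P,P')/\sigma$. The lower bound thus follows from the bound in probability proved in Section C.2.

For the upper bound, put $h=\widehat p-p_0$. Expand a 1-Lipschitz test function into the differences of its successive dyadic averages. This standard argument gives
$$W_1(\widehat p,p_0)\lesssim\sum_{k\le k_*}2^{-k}\|\Pi_kh\|_2+2^{-k_*}\|h\|_2.$$
Hölder smoothness gives $\|h\|_2\le\|\Pi_{k_*}h\|_2+C\sigma_*^\beta$, and $\sigma_*^{2\beta}=\sigma_*^{-d}/n$. The upper bound now follows from (10).

Let $d\in\{2,3\}$. The term $\sigma^{-d}/n$ of $\psi_c$ contributes $n^{-(\beta+1)/(2\beta+d)}$. Terms with $2\beta c(u)\ge1$ contribute no more than this. For each other term, the maximum over $\sigma$ occurs where its two branches meet, at $\sigma=n^{-(1-2\beta c(u))/(2u-d)}$. This point lies in $[\sigma_*,1]$ because $c(u)\ge1/d$. The contribution is
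$$n^{-\frac12+\frac{(u-2)(1-2\beta c(u))}{2(2u-d)}}.$$
For $d=2$, substituting $c(u)=u-1=j$ gives the formula for $\kappa$.

For $d=3$, this contribution exceeds the candidate rate exactly when
$$\frac{u-2}{2u-3}\,\{1-2\beta c(u)\}(2\beta+3)>1.$$
The left side is decreasing in $\beta$. For $u=4$, we have $c(4)=1$, and the inequality is equivalent to $\beta<(\sqrt6-2)/4$. At $\beta=(\sqrt6-2)/4$, the left side is below $0.92$ for $u=5$, where $c(5)=3/2$. It is below $0.89$ for $u\ge6$, where $c(u)\ge2$. This proves the last assertion. ∎
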